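# Working and backup paths with comparable costs: exact diverse routing in undirected networks with resilient links

Claude

*Autonomous unpublished manuscript*

**Abstract**

A protected connection consists of a working path and a backup path, and the two seldom pay the same price for a link. Some links and nodes may also be resilient, so that both paths can use them. Finding a cheapest such pair is NP-hard in general.

We prove that in undirected networks the problem can be solved exactly in deterministic polynomial time, under two conditions. The two prices of every link must be within a fixed factor α of each other, and a shared link must cost at least its larger price. In particular, the min-sum problem with asymmetric weights is polynomial in undirected networks for every fixed weight, although it is NP-hard in directed networks for every fixed weight α > 1. The proof rests on a rerouting lemma that controls which of the two paths uses each expensive link. The degree of the polynomial depends on α and is very large.

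*Keywords:* routing, protection, disjoint paths, dual costs, resilient links

## 1. Introduction and motivation

Path protection assigns two routes to a connection. The working path carries the traffic, and the backup path takes over after a failure. If the paths must be disjoint and pay the same link costs, a cheapest pair is found by a minimum-cost flow computation [2].

Real networks depart from this model in two ways, both discussed by Gomes and Żotkiewicz [1]. First, a link protected at a lower layer is *resilient*: both paths may use it, and it is paid for once. Second, backup capacity is cheaper than working capacity, because it can be shared or carries only part of the traffic. The first change preserves polynomial solvability [3]. The second does not. With two cost functions the paths are no longer interchangeable units of a flow, and the problem is NP-hard [4, 5].

Physical links are usually bidirectional, and a backup discount may well be moderate, such as one half or one tenth. It is natural to ask whether the problem is still hard in this setting. We show that it is not, even when resilient links and nodes are present. In undirected networks, every fixed bound on the ratio of the two prices gives a polynomial exact algorithm (Theorem 1).

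The difficulty is structural. The known rerouting theorems for disjoint paths allow one path to take over parts of another. With two prices, handing a single long backup section to the working path can cancel every saving. We prove a rerouting lemma for two paths that avoids this. Its core is an elementary fact about words in two letters.

Section 2 reviews earlier work. Section 3 formulates the problem and states the theorem, and Section 4 compares it with related problems. Section 5 proves the supporting results, Section 6 presents the algorithm, and Section 7 concludes.

## 2. Literature review of routing with dual costs

Li, McCormick and Simchi-Levi [4] proved that the disjoint pair problem with two unrestricted cost functions is NP-hard, in directed and undirected networks. Hardness persists when the backup path is free [5, 6].

In the problem with *asymmetric weights*, also called α+1 protection, the objective is α times the length of the working path plus the length of the backup path. The algorithms of [7, 8], and the one for general dual costs in [9], enumerate candidate paths and have no polynomial bound for reaching optimality. Approximation is studied in [10, 11], and [10] gives the ratio (1+α)/2. We know of no earlier polynomial exact algorithm for general undirected networks for any fixed α > 1.

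Björklund and Husfeldt [12] gave a randomized polynomial algorithm for the shortest two disjoint paths with prescribed ends in unweighted undirected graphs. The recent preprint [13] treats this min-sum problem for a fixed number of pairs. In that problem all paths are measured by one length function.

Zhao, Tao and Xiao [14] recently solved the problem of a fixed number of failure-disjoint paths, and more general single-pair flow problems, in directed networks. Their routes are interchangeable units of flow, so path-dependent prices are not covered. Section 6.3 adapts their dynamic program over balanced separators. They also obtain separators from the residual distances of minimum-cost flows, as we do in Section 6.1. Our proof that suitable separators exist is different.

Section 5 uses standard results on graph minors [15–18]. The closest relative of our rerouting lemma is the irrelevant vertex theorem [19], which does not control which path uses which link. Our shortcuts along rays are in the style of Pym's linkage theorem [20].

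## 3. Problem formulation

We use the following notation.

- $G=(V,E)$ is an undirected network. Parallel links are allowed.
- $s_i\ne t_i$ are the ends of path $P_i$, for $i=1,2$. The two pairs may coincide.
- $c_i(e)\ge0$ is the cost of link $e$ when only $P_i$ uses it.
- $c_{12}(e)$ is the cost of $e$ when both paths use it, where $\max\{c_1(e),c_2(e)\}\le c_{12}(e)\le\infty$.
- $\pi(v)\in[0,\infty]$ is a penalty paid when both paths visit node $v$.

All finite data are rational. The problem **Dual-Cost Diverse Routing (DCDR)** asks for simple $s_i$–$t_i$ paths $P_1,P_2$ minimizing the sum of link costs and penalties. The costs are *α-comparable* if $c_1(e)\le\alpha c_2(e)$ and $c_2(e)\le\alpha c_1(e)$ for every link $e$.

**Theorem 1.** *There is a computable function $f$ with the following property. For every integer $\alpha\ge1$, a deterministic algorithm solves undirected DCDR with α-comparable costs in time $(|V|+|E|)^{f(\alpha)}$ times a polynomial in the input length. It returns an optimal pair, or reports that no pair has finite cost.*

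An unreliable link has $c_{12}=\infty$, and a resilient link paid for once has $c_{12}=\max\{c_1,c_2\}$. A node that must not be shared has $\pi=\infty$, and one that may be shared freely has $\pi=0$. Taking $c_1=\alpha c_2$ gives the following consequence.

**Corollary 2.** *For every fixed rational $\alpha\ge1$, α+1 protection in undirected networks is solvable exactly in polynomial time. This holds for link-disjoint paths and for node-disjoint paths, and also when prescribed resilient links and nodes may be shared.*

**Removing ties.** We may assume $\alpha\ge2$. Scale all finite data to integer multiples of $4^{|E|}$, and number the links from 0. On link $j$, add $4^j$ to $c_1$, add $2\cdot4^j$ to $c_2$, and add both amounts to $c_{12}$. The hypotheses still hold, and a new optimum is also an old one.

From now on $(P_1,P_2)$ is the unique optimum, assumed to have finite cost, and $H=P_1\cup P_2$. The *length* of a link is $\ell(e)=\min\{c_1(e),c_2(e)\}>0$. Thus $\ell(e)\le c_i(e)\le\alpha\ell(e)$.

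## 4. Related min-cost problems

Theorem 1 relies on four features.

1. There are two paths.
2. The network is undirected.
3. The ratio of the two prices is bounded.
4. Sharing is permitted element by element, and adding a path to an element never lowers its cost.

Without Feature 3 the problem is NP-hard [4, 5]. By Theorem 1, any hardness proof for undirected networks needs an unbounded ratio, unless P = NP.

Without Feature 2 the problem is NP-hard for every fixed $\alpha>1$, by a standard reduction. Take an instance of the directed two disjoint paths problem [21], with pairs $(x_1,y_1)$, $(x_2,y_2)$ and arcs of length 0. Add arcs $(s,x_1),(y_1,t)$ of length 0 and arcs $(s,x_2),(y_2,t)$ of length 1. The optimum of node-disjoint α+1 protection is 2 exactly when the required paths exist.

Feature 4 allows the nodes incident with resilient links to be shared. The main problem of [1] is stricter: it permits sharing such a node only when an incident resilient link is shared too. Theorem 1 makes no claim about that rule.

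## 5. Supporting results

The aim of this section is Lemma 6. It says that an optimum cannot have many long sections attached to one cheap, highly connected subnetwork.

### 5.1. Tools from graph minors

A *tangle* of order $m$ in a graph $W$ declares one side of every separation of order less than $m$ to be *small*. No three small sides may cover $W$, and no small side may contain all nodes.

For $|Z|<m$, exactly one component $K(Z)$ of $W-Z$ has a small side as its complement. If $Z\subseteq Z'$, then $K(Z')\subseteq K(Z)$. The *rank* of a node set is the least $|Z|$ such that the set avoids $K(Z)$, or $m$ if there is no such $Z$. Nodes outside $W$ do not contribute to the rank.

We use four known facts. All bounds in them are computable.

**(T1)** [15] Rank is the rank function of a matroid.

**(T2)** [16] For every $r$ there is $m$ such that a tangle of order $m$ in $W$ yields an $r$-wall in $W$ with the following property. For $|Z|<r$, every connected subgraph of $W-Z$ that meets more than $|Z|$ rows, or more than $|Z|$ columns, lies in $K(Z)$.

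**(T3)** (Flat wall theorem [17, 18].) For every $h$ there is $\kappa$, and for every $r$ there is then $r'$, such that the following holds for any $r'$-wall in a graph $G_1$. Either $G_1$ has a $K_h$ minor each of whose branch sets meets $h$ rows of the wall, or some $r$-subwall is flat in $G_1-A$, where $|A|\le\kappa$.

Flatness provides a separation $(Y,Y')$ of $G_1-A$ and a set $N$, with $Y\cap Y'\subseteq N\subseteq Y$, such that:

- the subwall lies in $G_1[Y]$, and $Y\cap Y'$ lies on its outer cycle and contains its corners;
- every component of $G_1[Y]-N$ has at most three neighbours in $N$;
- the graph $\Gamma$, obtained from $G_1[N]$ by joining the neighbours of each such component pairwise, can be drawn in a disc with $Y\cap Y'$ on the boundary.

**(T4)** [17, (5.3)] Let a graph have a $K_6$ minor and distinct nodes $x_1,\dots,x_4$. Suppose that no set of at most three nodes separates $\{x_1,\dots,x_4\}$ from a branch set. Then there are disjoint paths from $x_1$ to $x_2$ and from $x_3$ to $x_4$.

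### 5.2. Two paths around a hub

A cyclic word in letters $a,b$ is *trivial* if it can be erased by repeatedly deleting two adjacent equal letters. Equivalently, it is the identity in the group $\langle a,b\mid a^2=b^2=1\rangle$. It is also equivalent that its letters have a non-crossing perfect matching that pairs equal letters.

**Lemma 3.** *Consider a trivial cyclic word in which each of $a,b$ occurs twice, or not at all, as a "terminal". Suppose the other letters are grouped into pairs of equal letters, called chords. Then all but at most four chords can be deleted so that the word remains trivial.*

PROOF. Call a set of chords *good* if it forms a trivial word together with the terminals. Keep a minimal good set, and suppose that it has at least five chords. Then no set of at most four of them is good. In particular, the terminals read $abab$. They divide the circle into four *gaps*. We read each gap from its $a$-terminal to its $b$-terminal.

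The $b$-terminals cut the circle into two halves. An $a$-chord with one end in each half would be good on its own. So both its ends lie in one half, and we call the arc between them in that half its *span*. Define spans of $b$-chords symmetrically. An $a$-span and a $b$-span can meet only within one gap. Every span contains an end of a chord of the other letter, since otherwise its chord could be deleted.

*No span lies inside a span of the other letter.* Otherwise choose such chords $c'\subset c$ with the span of $c'$ minimal. By symmetry, let $c'$ be a $b$-chord. Its span contains exactly one end of some $a$-chord $e$. Keeping only $c'$ and $e$ gives the word
$$b\,a^x\,bab\,a^y\,b\,a,\qquad x+y=2.$$
This is trivial if $x$ and $y$ are even. If they are odd, adding $c$ makes both even. Either way we have a good set of at most three chords.

*When an $a$-span and a $b$-span overlap, the $b$-span starts first.* Otherwise these two chords and the terminals give the trivial word $aa\,ba\,bb\,ab$.

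Every span overlaps one of the other letter, so it follows that every chord lies within a gap. Moreover, no $b$-chord opens inside an $a$-span, and no $a$-chord closes inside a $b$-span.

Consider a *cluster*, that is, a connected component of the union of all spans. A component of the union of the $a$-spans ends at a letter lying in no $b$-span, so the cluster ends there too. Hence, within a cluster, no $b$-chord opens after an $a$-letter. Symmetrically, no $a$-chord closes before a $b$-letter.

If a cluster contains the subsequence $a,b,a,b$, then these $a$'s open chords and these $b$'s close chords. The four chords read $bb\,abab\,aa=abab$. They are good, because $a\,(abab)\,b\,ab$ is trivial.

Every cluster therefore has the form $b^ia^jb^ka^l$ with $i+k$ and $j+l$ even. It reduces to $baba$ or to the empty word. So every gap reduces to a nonnegative power of $baba$, and the whole word reduces to a nonempty alternating cyclic word. This is not trivial, a contradiction. ∎

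**Example.** Place $b_1b_2a_1b_1a_2b_2a_1a_2$ in one gap, where equal symbols form a chord. The four chords are good and no proper subset is, so the number four cannot be reduced.

Now let a graph have a non-terminal node $z$, the *hub*, with a cyclic order on its links. A *routing* is a pair of $s_i$–$t_i$ walks such that:

- together they repeat no link, and no node other than $z$;
- their passes through $z$ do not cross in the cyclic order.

Deleting $z$ cuts the walks into *pieces*, labelled $a$ for the first walk and $b$ for the second. The labels around $z$ form a trivial word. Its chords are the pieces with both ends at $z$.

Conversely, take the pieces containing terminals together with any chords for which the word is trivial. Join them by a non-crossing matching and discard closed walks. The result is a routing. By Lemma 3, every routing can thus be reduced to one with at most eight pieces and twelve links at $z$.

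A *ray* is a connected subgraph avoiding $z$, together with one *root link* joining it to $z$.

**Lemma 4.** *Given a routing $Q$ and a family of disjoint rays, there is a routing $Q'$ with at most eight pieces that meets at most 26 rays and has the following form. Each piece has a "core", which is a subpath of a piece of $Q$ with the same label. Each non-terminal end of a core is joined to $z$ in one of two ways: by its link in $Q$, or by an "extension", which is a path inside one ray followed by the root link.*

PROOF. Among the routings of this form, which include $Q$, minimize the number of links outside extensions. Subject to this, minimize the number of pieces. By Lemma 3, the resulting routing $Q'$ has at most eight pieces and uses at most twelve root links. Its at most six passes divide a small disc around $z$ into at most seven regions.

Consider a ray that meets $Q'$ but whose root link is unused. It meets $Q'$ only in cores. Follow it from the root link to a first node of $Q'$.

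If there are fifteen such rays, two of them start in the same region and reach nodes $x,y$ of the same walk. Say $x$ precedes $y$. Replace the part of the walk between $x$ and $y$ by the two ray paths. The new pass crosses no other, and the routing still has the stated form. The discarded link after $x$ was not in an extension, because $x$ lies in an unused ray. This contradicts minimality.

So $Q'$ meets at most $12+14$ rays. ∎

### 5.3. Rerouting through a highly connected subnetwork

Write $\ell(H\setminus J)$ for the total length of the links of $H$ that are not in $J$.

**Lemma 5 (rerouting).** *For every $\alpha$ there is $\rho$, and for every $\sigma$ there is then $m>\rho$, such that the following holds. Let $W$ be a subgraph of $G$ with a tangle of order $m$, and let $B\subseteq V(W)$ have at most $2\sigma$ nodes. Then there is a union $R$ of at most twelve subpaths of $P_1$ and $P_2$ such that $B\cap V(R)$ has rank at most $\rho$ and*
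$$\ell\bigl(H\setminus(R\cup W)\bigr)\le2\alpha\,\ell(W).$$

PROOF. Put $h=24(\alpha+1)$, take $\kappa$ from (T3), and let $\rho=\kappa+66$. The wall size $r$ below is sufficiently large in terms of $h,\kappa,\sigma$, and $m$ is sufficiently large in terms of $r$.

*Step 1: making the paths disjoint.* Subdivide every link, and attach its costs to the new node. Give $P_2$ its own copy of every node that it shares with $P_1$. If that node is in $W$, add the copy to $W$ as a pendant neighbour. If it is in $B$, add the copy to $B$. We keep the same names. Now $P_1$ and $P_2$ are disjoint, $|B|\le4\sigma$, and the tangle extends to the new $W$.

A set witnessing a rank bound in the new graph gives one in the old graph: replace copies by originals, and subdividing nodes by ends of their links. Prolonging twelve subpaths so that they end at nodes of $G$ adds at most 24 nodes. It therefore suffices to obtain rank at most $\kappa+42$ in the new graph.

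We shall use the following comparison. Let $R$ be a union of subpaths, and let $F$ be a set of nodes of $H$ outside $R$. Suppose there are disjoint $s_i$–$t_i$ paths $Q_i$ such that each node of $Q_i$ lies in $W$, in $F$, or in $R\cap P_i$. Let $D$ be the total length of the original links of $H$ not represented in $R\cup W$. Let $y$ be the part of $D$ represented in $F$. Then
$$D-y\le\alpha\bigl(\ell(W)+y\bigr).\tag{1}$$

To see this, map $Q_1,Q_2$ back to $G$ and remove loops. An element used by both has two copies, so it was shared before. The cost of a previously shared element cannot rise. The cost of any other link can rise only if it is in $W$ or is counted in $y$, and then by at most $\alpha$ times its length. Links of total length $D-y$ disappear. Optimality gives (1). When $F=\emptyset$, it gives the inequality of the lemma.

*Step 2: setting aside the ends.* Suppose that one path has rank at most 16, witnessed by $Z$. If the other path meets $K(Z)$, join its first and last nodes in $K(Z)$ inside $K(Z)$. Let $R$ consist of the retained parts of both paths. Its rank is at most 18, and (1) finishes the proof. So assume that both paths have rank at least 17.

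Walk along $P_1$ from $s_1$. Select each node that is independent of those already selected, and stop at the fourth. Repeat from $t_1$, $s_2$ and $t_2$, keeping the earlier selections. Let $T_1,\dots,T_4$ be the traversed subpaths and $T$ their union.

The set $I$ of sixteen selected nodes spans $T$. Each path has rank at least 17, so all four walks succeed, and a nonempty middle part $P_i'$ of each path remains. Choose $S$ with $|S|=16$ such that $T$ avoids $K(S)$. Put
$$W_1=K(S),\qquad G_1=W_1\cup P_1'\cup P_2'.$$
The graph $G_1$ is disjoint from $T$. Take a large wall from (T2) and pass to a subwall avoiding $S$. It lies in $W_1$. Apply (T3) to this subwall in $G_1$.

*Step 3: the clique case.* Suppose we obtain a $K_h$ minor. Each link is represented in at most two branch sets. So, with $R=T$, six of the branch sets form a set for which $y\le12D/h$. We link the terminals through $W$ and these six sets.

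There are sixteen disjoint $I$–$S$ paths in $W$. Indeed, if $Z$ meets all $I$–$S$ paths and $|Z|<16$, then $K(Z)$ avoids $I$, since $K(Z)$ meets $K(S)$. This contradicts the independence of $I$. Stop these paths at their first node of $S$, so that they avoid $K(S)$.

Consider the ways of either leaving each $T_j$ whole, or cutting it at a node $x_j$ and continuing along one of the sixteen paths to $S$. Require the four resulting paths to be disjoint. Choose a way that retains the fewest nodes of $T$, and subject to this cuts as many $T_j$ as possible.

An unused one of the sixteen paths cannot meet a retained part, since we could follow it back from $S$ and cut at the first meeting. A whole $T_j$ would meet four of the paths, at most three of which are used. Hence every $T_j$ is cut. We obtain four disjoint *tails* in $W$ from $x_1,\dots,x_4$ to a set $S'\subseteq S$.

Let $G_2$ consist of the tails, $W[K(S)\cup S']$, and the six branch sets with the links between them. It meets the retained parts of $T$ only in the $x_j$. We verify the hypothesis of (T4) in $G_2$.

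Given $Z$ with $|Z|\le3$, let $Z^*$ consist of $S\setminus S'$, of $Z\cap K(S)$, and of the last node of each tail that meets $Z$. Then $|Z^*|\le15$, so $K(Z^*)$ meets $T$.

Each branch set meets a row avoiding $Z$, and so it meets $K(S\cup Z)\subseteq K(Z^*)$. From such a node, follow a path in $K(Z^*)$ towards $T$ until it first reaches $S$. It arrives at the end of a tail that avoids $Z$, and it avoids $Z$ itself. Hence $Z$ does not separate the branch set from the $x_j$.

By (T4) we obtain disjoint $s_i$–$t_i$ paths. Inequality (1) gives
$$D\le\alpha\ell(W)+12(\alpha+1)D/h=\alpha\ell(W)+D/2.$$
Since $T$ has rank 16, this case is complete.

*Step 4: the flat case, reduction to a drawing.* Take $A,Y,Y',N,\Gamma$ from (T3). *Mark* the nodes of $B$, the ends of $P_1',P_2'$, and the neighbours of $A$ along these paths. Call a component of $G_1[Y]-N$ *plain* if it has no marked node.

Construct $G'$ from $G_1$ as follows. Delete the links at $A$ that are not on $P_1',P_2'$. Replace each plain component $C$ by links between its neighbours:

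- one *free* link for each pair joined through $C$ by a path of $W_1$;
- one link of $P_i'$ for each passage of $P_i'$ through $C$.

The remaining links of $W_1-A$ are also called free. Any two links replacing the same component have a common end. Thus disjoint paths in $G'$ lift to disjoint walks in $G_1$.

An *exit* is a node of $N$ that is marked, belongs to $Y\cap Y'$, or is adjacent to a component that is not plain. Up to parallel copies, all links of $G'$ at any other node of $N$ are links of the drawing $\Gamma$. The number of exits outside $Y\cap Y'$ is at most $3(4\sigma+2\kappa+4)$.

Cut the interior of the flat wall into blocks of $8\times8$ bricks, obtaining a model of a large square grid. Each branch set has four disjoint paths to the corners of the wall, so it contains a node of $N$. Replacing passages through components by links therefore gives a model of the same grid in $\Gamma$.

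A grid has an essentially unique drawing, and $Y\cap Y'$ lies in a single face of the model. For large $r$, we can thus choose a subgrid indexed by $[-81,81]^2$ whose model lies in a closed disc $\Delta$ containing no exit. All its links are free links of $G'$.

Let $X$ be the union of the branch sets indexed by $[-27,27]^2$. Contract a spanning tree of free links in $X$ to a hub $z$, and subdivide the resulting loops. The drawing orders the links at $z$. The paths $P_1',P_2'$ become a routing, because their subpaths within the tree are disjoint. Their ends are its terminals.

*Step 5: rerouting at the hub.* We apply Lemma 4 repeatedly, always with rays made of free links. After each application there are at most eight pieces. Each consists of free links and at most one subpath of the corresponding $P_i'$, its *original part*. Original parts can only shrink.

Let $J$ be the set of nodes of $B$ on the current original parts. While $G'$ has 27 disjoint free paths from $X$ to $J$, use them as rays. Each application makes $J$ smaller. When this stops, Menger's theorem gives a set $Z_0$ of at most 26 nodes meeting all free $X$–$J$ paths.

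Put $Z=S\cup A\cup Z_0$. Some column of the large grid model passes through $X$ and avoids $Z_0$. In the wall it meets more than $|Z|$ rows, so it lies in $K(Z)$. A path in $K(Z)$ from this column to $J$ would give a free $X$–$J$ path avoiding $Z_0$. Hence $J$ avoids $K(Z)$, and so does $T$. Therefore
$$\operatorname{rank}(T\cup J)\le\kappa+42.\tag{2}$$

We apply Lemma 4 twice more. First use the 27 *radial* rays indexed by $\{i\}\times[28,81]$, for $1\le i\le27$, rooted at the top of $X$. Then use 27 *spiral* rays, rooted at the right side of $X$. Spiral $j$, for $1\le j\le 27$, follows the grid path with successive corners
$$(28,-j),\ (27+j,-j),\ (27+j,27+j),\ (-27-j,27+j),$$
$$(-27-j,-27-j),\ (54+j,-27-j),\ (54+j,54+j),\ (1,54+j).$$
The spirals are disjoint. The union of any radial ray and any spiral contains a cycle in $\Delta$ surrounding $z$.

*Step 6: removing the hub.* The first of these two applications avoids some radial ray, and the second avoids some spiral. So the cores of the last application avoid a cycle $C$ in $\Delta$ that surrounds $z$.

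Call a piece *local* if it lies in $\Delta$ together with its links to $z$. If a core is joined to $z$ by an old link rather than by an extension, it lies inside $C$. Its piece is then local, since the spirals lie in $\Delta$. Consequently, every non-local piece reaches $z$ only through root links of spirals. Pieces containing terminals are non-local.

A local piece forms a closed curve through $z$ in $\Delta$. No non-local piece starts inside this curve, since it could not leave $\Delta$. Local pieces do not cross each other. Deleting them innermost first therefore deletes adjacent equal letters from the word at $z$. The word of the non-local pieces is thus trivial.

Take a non-crossing matching of their ends that pairs equal labels. There are at most twelve ends, and they arrive at distinct rows on the right side of $X$. The matching can be realized by disjoint paths in the grid on $X$, with outer pairs using columns further to the left. The pieces themselves avoid $X$. After discarding cycles, we have disjoint paths in $G'$ joining the ends of $P_1'$ and the ends of $P_2'$.

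Lift them to $G_1$ and restore $T_1,\dots,T_4$. Let $R$ consist of $T$ and the at most eight lifted original parts. Plain components contain no node of $B$, so (2) bounds the rank of $B\cap V(R)$. Each new path uses only $W$ and its own part of $R$. Inequality (1) with $F=\emptyset$ completes the proof. ∎

### 5.4. A packing bound

Fix the constants
$$\sigma=16\rho+104,\qquad M=2\max\{3m,\ \sigma^2,\ (2\alpha+1)(2\sigma+1)+1\},$$
where $\rho$ and $m$ come from Lemma 5. They depend only on $\alpha$.

An ordered node set $U$ is *δ-linked* if any $m$ of its nodes can be joined to any $m$ later ones by $m$ disjoint paths of total length at most $\delta$. Put $\Lambda=2^{M+1}\delta$. For a node $v$ of $P_i$, its *section* is the shortest subpath of $P_i$ that starts at $v$, runs towards $t_i$, and has length at least $\Lambda$, if such a subpath exists.

**Lemma 6 (packing).** *Let $U$ be δ-linked. Neither $P_1$ nor $P_2$ has $M$ nodes that have link-disjoint sections and are joined to $U$ by $M$ disjoint paths of total length at most $2M\delta$.*

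PROOF. Suppose that paths $L_j$ join $u_j\in U$ to the first nodes of sections $\tau_j$, for $j=1,\dots,M$. Put $U_0=\{u_1,\dots,u_M\}$.

*Choosing $B$.* Give the links of the sections the weights $\mu=\ell$, except that the weight of each last link is reduced so that $\mu(\tau_j)=\Lambda$. Other links have weight zero. Cut each of $P_1,P_2$ into consecutive *blocks*, each ending as soon as its weight reaches $M\Lambda/\sigma$, followed by a lighter remainder.

There are at most $2\sigma$ blocks. Each has weight less than $2M\Lambda/\sigma$, and each contains links of at least $M/\sigma\ge2\sigma$ sections. We can therefore choose one link from each block so that the chosen links lie in distinct sections. Let $B$ consist of their earlier ends, in the order of the sections. These nodes are distinct.

*Choosing $W$.* Let $W$ be the union of:

- the paths $L_j$;
- for each $2m$-subset of $U_0$, a linkage of length at most $\delta$ from its first half to its second half;
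- the initial parts of the chosen sections, up to their nodes of $B$.

Each initial part is shorter than $\Lambda$, and $2M\delta+2^M\delta\le\Lambda$. Hence $\ell(W)\le(2\sigma+1)\Lambda$.

In a separation of $W$ of order less than $m$, the two sides cannot both contain $2m$ nodes of $U_0$. Otherwise $m$ nodes on one side would precede $m$ nodes on the other, and their linkage could not cross the separator. Call a side small if it contains fewer than $2m$ nodes of $U_0$. Since $M\ge6m$, this defines a tangle.

A small side of order $k<m$ contains at most $2k$ nodes of $U_0$. Otherwise $k+1$ of them lie in the same half of $U_0$. Extend these to $m$ nodes of that half, and link them to $m$ nodes of the other half outside the small side. Then $k+1$ disjoint paths cross the separator, which is impossible.

Each node of $B$ is connected to its own $u_j$ through $L_j$ and an initial part. Every node of $W$ lies in at most two of these connections. So a subset of $B$ of rank at most $\rho$ has at most $2\rho+2\rho$ elements.

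*The contradiction.* Take $R$ from Lemma 5. Its subpaths contain at most $4\rho$ whole blocks. They meet at most 24 further blocks and the two remainders. Hence
$$\mu(R)\le(4\rho+26)\cdot2M\Lambda/\sigma=M\Lambda/2.$$
It follows that
$$M\Lambda\le\mu(R)+\ell(W)+2\alpha\ell(W)\le M\Lambda/2+(2\alpha+1)(2\sigma+1)\Lambda,$$
contrary to the choice of $M$. ∎

## 6. Algorithm solving DCDR

The algorithm combines partial solutions on node sets taken from a family of polynomial size. We first construct the family and show that it separates the unknown optimum.

### 6.1. Level sets of residual distances

Split each node $v$ into $v^-$ and $v^+$, joined by an arc of length 0 and capacity 1. Replace each link $uv$ by uncapacitated arcs $u^+v^-$ and $v^+u^-$ of length $\ell(uv)$.

For node sets $X,Y$ of equal size, fix a minimum-cost integral flow $\varphi(X,Y)$ from $X^-$ to $Y^+$, if one exists. It consists of $|X|$ disjoint paths. For a node set $O$, let $d$ denote the distance from $O^-$ in the residual network. The *level sets* of $(X,Y,O)$ are
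$$S_\theta=\{v:d(v^+)\le\theta\},\qquad\theta\in\mathbb R.$$
There are at most $|V|+1$ distinct ones.

A *path link* is a link of $P_1$ or of $P_2$, counted separately for each path. It *crosses* a set if exactly one of its ends is in the set.

**Lemma 7.** *Let $E'$ be a collection of path links, and let $\eta>0$. For some $\theta\in[0,\eta)$, the number of members of $E'$ crossing $S_\theta$ is at most*
$$4|X|+\sum_{e\in E'}\min\{1,\ell(e)/\eta\}.$$

PROOF. Let $uv$ be a path link with $u\in S_\theta$ and $v\notin S_\theta$.

If $d(v^-)\le\theta<d(v^+)$, then $v$ lies on a flow path. The function $d$ is nondecreasing along each flow path, since its reverse arcs have nonpositive length. So there are at most $|X|$ such nodes, and each is incident with at most four path links.

Otherwise $d(u^+)\le\theta<d(u^+)+\ell(uv)$. For uniformly random $\theta$, this has probability at most $\min\{1,\ell(uv)/\eta\}$. ∎

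### 6.2. Balanced separators

Put
$$L=8mM\,2^{M+1},\qquad w=2L+8M+4m,\qquad q=w+6,\qquad p=2q+m.$$
By Ramsey's theorem, we can choose an even $\beta$ such that every 2-colouring of the $2m$-subsets of a set of size $\beta/2$ has a homogeneous set of size $\max\{2p,\,q+2M\}$.

Let $\mathcal F$ consist of:

- all singletons;
- all level sets with $|X|,|O|\le\beta$;
- all intersections of two such level sets;
- the complements of all these sets.

This family can be listed in time $|V|^{O(\beta)}$ times a polynomial in the input length.

**Lemma 8 (separation).** *Let $\Omega$ be a set of $\beta/2$ nodes of $H$. Some $S\in\mathcal F$ is crossed by at most $w$ path links and satisfies $|\Omega\cap S|\ge q$ and $|\Omega\setminus S|\ge q$.*

PROOF. For disjoint $p$-subsets $\Omega_1,\Omega_2$ of $\Omega$, consider the least total length of $m$ disjoint $\Omega_1$–$\Omega_2$ paths. Let $\delta$ be the largest of these values, and fix a pair attaining it.

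If $\delta=\infty$, take a cheapest maximum flow from $\Omega_1$ to $\Omega_2$. Let $O$ be the unused part of $\Omega_1$. The nodes $v$ with $d(v^+)<\infty$ form a level set crossed by at most $4m$ path links. It contains $O$, because a cheapest flow passes through no unused source. It avoids the unused part of $\Omega_2$. Both parts have at least $p-m\ge q$ nodes, as required. So assume $\delta<\infty$.

*A cut between $\Omega_1$ and $\Omega_2$.* Take a cheapest flow of $m-1$ paths between the two sets, and again let $O$ be the unused part of $\Omega_1$. Its cost is at most $\delta(m-1)/m$, so every augmenting path has length at least $\delta/m$. For $0\le\theta<\delta/m$, the level set $S'_\theta$ therefore contains at least $2q$ nodes of $\Omega_1$ and avoids at least $2q$ nodes of $\Omega_2$. We have no bound yet on how often it is crossed.

*A region containing little of $H$.* Order $\Omega$. Call a $2m$-subset good if its halves are joined by $m$ disjoint paths of total length at most $\delta$. Take a homogeneous set $U$. By the definition of $\delta$, its first $p$ and last $p$ nodes have such a linkage, whose ends form a good subset. Hence $U$ is δ-linked.

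We grow a set $Y$ of targets, initially empty. Each target is assigned to one of the two paths. Take a cheapest flow from a subset $X$ of $U$ to all of $Y$, and measure residual distances $d$ from $O=U\setminus X$.

Suppose that some node $v$ of $P_i$ has $d(v^+)\le\delta$, and has a section that is link-disjoint from the sections of the targets assigned to $P_i$. Then add $v$ to $Y$, assign it to $P_i$, and repeat. The node $v$ is not already a target, since targets have $d(v^+)=\infty$.

Each addition raises the optimal flow cost by at most $\delta$. By Lemma 6, the process stops with fewer than $M$ targets on each path.

At that point, a node of $P_i$ with $d(v^+)\le\delta$ either has no section or has a section overlapping a chosen one. All such nodes of $P_i$ lie in at most $M$ subpaths, each of length less than $2\Lambda$. Let $E'$ be the collection of path links having an end with $d(v^+)\le\delta$. Then
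$$\sum_{e\in E'}\min\{\ell(e),\Lambda\}\le8M\Lambda,\qquad\text{so}\qquad\sum_{e\in E'}\min\{1,\ell(e)m/\delta\}\le L.\tag{3}$$

Apply Lemma 7 with $\eta=\delta/m$. It gives a level set $S$ crossed by at most $L+8M$ path links, since every crossing link belongs to $E'$. This set contains $O$, so it has at least $q$ nodes of $\Omega$. If it also avoids $q$ nodes of $\Omega$, we are done.

*Combining the two sets.* Otherwise, fewer than $q$ nodes of $\Omega$ lie outside $S$. By Lemma 7 and (3), some $S'_\theta$ is crossed by at most $L+4m$ members of $E'$. Every path link with an end in $S$ is in $E'$, so $S\cap S'_\theta$ is crossed at most $w$ times. This intersection contains at least $q$ nodes of $\Omega_1$ and avoids at least $2q$ nodes of $\Omega_2$. ∎

### 6.3. Combining partial solutions

The dynamic program and the splitting argument below follow [14, Section 3], adapted to two labels and to node penalties.

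A *fragment* on $S\subseteq V$ is a pair $(F_1,F_2)$ of sets of links incident with $S$. A node of $S$ must have odd degree in $F_i$ exactly when it is $s_i$ or $t_i$. The *cost* of the fragment is the sum of its link costs and of the penalties of those nodes of $S$ touched by both sets. Its *boundary* records which links of each $F_i$ leave $S$.

A fragment on $V$ contains an $s_i$–$t_i$ path in each $F_i$. By monotonicity and the removal of ties, the unique cheapest fragment on $V$ is $(P_1,P_2)$.

Let $P[S]$ consist of the links of $P_1$ and of $P_2$ incident with $S$. It is the unique cheapest fragment on $S$ with its boundary. Indeed, substituting any other such fragment gives a fragment on $V$ and changes no cost outside $S$.

Let $\mathcal I$ consist of the intersections of at most $\beta$ members of $\mathcal F$, including $V$. The table has one entry for each $S\in\mathcal I$ and each boundary with at most $\beta$ labelled links. To *offer* a pair of link sets is to store it in every entry for which it is a fragment of finite cost, cheaper than the current content.

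> **Algorithm 1** Exact DCDR
>
> **Require:** an undirected instance with α-comparable costs.
>
> **Ensure:** an optimal pair, or a report that none has finite cost.
>
> 1. Remove ties, and construct $\mathcal F$ and $\mathcal I$.
> 2. Offer every pair $(F_1,F_2)$ with $|F_1|,|F_2|\le2$.
> 3. Repeat $|V|$ times: for every two pairs stored at the start of the round, offer their componentwise union.
> 4. Return the entry for $V$, or report infeasibility if it is empty.

Call $Y\subseteq V(H)$ *admissible* if the node sequences of $P_1,P_2$ can be cut into at most $\beta$ intervals in total, with the following property. Each interval either lies in $Y$, or is disjoint from some member of $\mathcal F$ that contains $Y$.

Intersecting these members gives a set $S\in\mathcal I$ with $S\cap V(H)=Y$. The fragment $P[S]=P[Y]$ has at most $\beta$ boundary links. Thus, once $P[Y]$ is offered, it stays in the table.

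**Lemma 9.** *Every admissible set with at least two nodes splits into two nonempty admissible sets.*

PROOF. A *position* is an occurrence of a node on one of the paths. If there are at most $\beta$ positions, every subset of $V(H)$ is admissible: use single positions as intervals, and complements of singletons as members of $\mathcal F$.

Otherwise, take the first positions of the intervals for $Y$, and add further positions to obtain exactly $\beta$. They include at least $\beta/2$ distinct nodes. Apply Lemma 8 to $\beta/2$ of these nodes, obtaining $S$.

For $Y\cap S$, keep the old cuts inside $S$, and make each maximal run outside $S$ a single interval. These runs avoid $S$, which contains $Y\cap S$. A new interval starts at the beginning of a path, after a crossing of $S$, or at an old first position in $S$. So there are at most
$$2+w+(\beta-q)=\beta-4$$
intervals. The same holds for $Y\setminus S$, using the complement of $S$.

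If both sets are nonempty, we are done. Otherwise $Y$ itself has a division into at most $\beta-4$ intervals. Choose $v\in Y$ and isolate its occurrences, adding at most four intervals. This division shows that both $\{v\}$ and $Y\setminus\{v\}$ are admissible. ∎

PROOF OF THEOREM 1. Step 2 offers $P[\{v\}]$ for every $v\in V(H)$. For a partition $Y=Y_1\cup Y_2$, the pair $P[Y]$ is the union of $P[Y_1]$ and $P[Y_2]$. By Lemma 9 and induction, $P[Y]$ is stored after $|Y|-1$ rounds for every nonempty admissible $Y$.

The set $V(H)$ is admissible, with the two paths as its intervals. So $(P_1,P_2)$ is offered, and it becomes the entry for $V$.

Conversely, any content of that entry contains a pair of paths of finite cost. Infeasibility is therefore reported correctly.

The table has $(|V|+|E|)^{O(\beta^2)}$ entries, and the running time is polynomial in this number and the input length. The constant $\beta$ is computable from $\alpha$. ∎

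## 7. Conclusion

In undirected networks, different prices for the working and the backup path make diverse routing NP-hard only when their ratio is unbounded, unless P = NP. For every fixed bound on the ratio, an optimal pair can be computed in polynomial time. This remains true with resilient links and nodes, provided that sharing is decided element by element and never lowers a cost.

The result classifies the problem, but it does not give a practical routing method. The exponent comes from graph minor bounds and Ramsey's theorem, and we report no numerical results.

Two questions remain open. The first is whether the exponent can be made independent of $\alpha$. The second is whether the theorem extends to three or more differently priced paths. The main obstacle there is Lemma 3, whose proof depends on having only two letters.
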